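\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\ind}{\mathbb I}
\newcommand{\R}{\mathbb R}

\begin{document}

\centerline{EXCHANGEABLE AND INDEPENDENT SUMS ON CONVEX SETS}
\centerline{AND THE IDENTIFICATION OF SIGNIFICANT FACTORS}

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Let $S$ be a sum of vector-valued functions of the first $m$ among $q$ exchangeable random elements. Let $S^*$ be the same sum with these elements replaced by independent draws from the empirical distribution of all $q$. We prove that
$$
\p(S\in A)\ \ge\ \p(S^*\in A)-C\sqrt{(m/q)\log (ed)}
$$
for every convex polyhedron $A$ with $d$ faces. The constant is absolute, and there are no conditions on moments or variances. Thus exchangeability costs nothing asymptotically when $\log(ed)=o(q/m)$. For general summands this range is optimal up to a factor of order $\log(q/m)$. The opposite inequality fails already for $d$ polynomial in $q/m$. When all summands are given by the same function, we also prove that $\p(S\notin A)\le32\,\p(S^*\notin A)$ for every convex set in every dimension. Here $32$ cannot be replaced by $1+o(1)$ as $m/q\to0$. The results are applied to the simultaneous comparison of all collections of $r$ among $n$ factors by cross-validated errors, for any symmetric prediction algorithm.

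\vskip 8mm
\noindent 1. INTRODUCTION

Suppose that a response $Y$ is governed by $r$ of the factors $X_1,\ldots,X_n$. In multifactor dimensionality reduction, which goes back to Ritchie et al. (2001), one estimates a prediction error for each collection of $r$ factors and chooses the collection with the least estimate. The estimates come from cross-validation, so they are sums of dependent terms.

Bulinski and Rakitko (2014) observed that, for symmetric procedures, these terms form an exchangeable row of length $q$, the size of a fold. They used this to obtain a central limit theorem (CLT) for the sum of the first $m$ terms, and singled out the case $m/q\to0$. In that case the limiting variance is the same as for independent terms. Their theorem assumes bounded fourth moments and a nondegenerate limit, and it treats one collection at a time.

Identification, however, is a statement about all collections at once. A given collection wins when the vector of estimates falls into a polyhedron with $d=\binom nr-1$ faces, and $d$ is usually far larger than the sample size. Moreover, the losses of two overlapping collections may coincide on almost all observations, while the penalty for a rare outcome may be very large. This leads to the question studied here. When is the probability of such an event at least as high for exchangeable terms as for independent ones, whatever their distribution?

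The available tools do not answer this question.
\begin{itemize}
\item The finite de Finetti theorem of Diaconis and Freedman (1980) covers all events, but it needs $m^2/q\to0$ or a small alphabet. The range $m=o(q)$ is reached by Bobkov (2005) for product sets, and by Han and Niles-Weed (2024) after smoothing by a noisy channel.
\item For the related Poisson approximation, Zaitsev (1989) and G\"otze and Zaitsev (2021) give distribution-free bounds on polyhedra. Their constants depend on $d$ in an unspecified way.
\item Gaussian approximations on rectangles allow exponentially many faces; see Aronow and Lopatto (2026) and Chernozhukov et al. (2026) for independent summands. They require assumptions on tails and variances.
\item Hoeffding (1963) proved that sampling without replacement gives a smaller expectation of any convex function of the sum. Convex order by itself does not compare the probabilities of a given convex set.
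\end{itemize}

Put $\alpha=m/q$. Theorem 1 shows that passing from independent to exchangeable terms lowers the probability of a polyhedron by at most $C\sqrt{\alpha\log(ed)}$. It has a relative form for small failure probabilities, and each summand may be given by its own function. In this generality, the loss can stay above $1/6$ when $\log d$ is of order $\alpha^{-1}\log(1/\alpha)$. The inequality has to be one-sided, since with $\alpha^{-3}$ faces the exchangeable sum can do far better than the independent one. The direction that holds is the one needed for identification and for simultaneous confidence bounds.

Theorem 2 concerns summands given by one function. It carries Hoeffding's comparison over from convex functions to convex sets, at the price of an absolute constant. Consequently, every tail bound for a norm of a sum of i.i.d. vectors holds for sampling without replacement at the same level, up to this constant.

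The proof of Theorem 1 rests on a coupling in which the exchangeable sum becomes a sum of conditionally independent vectors, and the repetitions among the independent draws become a sparse perturbation of it. We show that a sum outside the polyhedron usually violates some face by a margin which this perturbation cannot undo. The main outside ingredient is the sensitivity bound of Kane (2014). Random grouping of summands is due to Peres (2004). Sensitivity and resampling have been used to bound the mass near the boundary of a polyhedron by O'Donnell et al. (2022) and by Aronow and Lopatto (2026), and Lemma 2 below is a distribution-free variant of such bounds. Theorem 2 combines a martingale coupling, as in Luh and Pippenger (2014), with a separation argument of de la Pe\~na and Montgomery-Smith (1995).

Notation and two lemmas are collected in Section 2. Section 3 gives three examples that mark the limits of any such comparison. The theorems and their applications are proved in Section 4.

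\vskip 8mm
\noindent 2. NOTATION AND AUXILIARY RESULTS

We write $[k]=\{1,\ldots,k\}$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line. Inequalities between vectors are coordinatewise, and $O=(-\infty,0]^d$. A {\it polyhedron with $d$ faces} is an intersection of at most $d$ half-spaces, each open or closed, in a space $\R^D$ of arbitrary dimension.

Let $\zeta=(\zeta_1,\ldots,\zeta_q)$ be exchangeable random elements of a measurable space. Let $1\le m\le q$ and $\alpha=m/q$. Let $U_1,\ldots,U_m$ be independent, uniform on $[q]$ and independent of $\zeta$. For measurable maps $f_j$ into $\R^D$, put
\begin{equation}\label{sums}
S=\sum_{j=1}^m f_j(\zeta_j),\qquad S^*=\sum_{j=1}^m f_j(\zeta_{U_j}).
\end{equation}
The terms of $S^*$ are independent given $\zeta$. We call the sums {\it homogeneous} if $f_1=\cdots=f_m$.

Let $\pi:[m]\to[q]$ be a uniform random injection, independent of $\zeta$. Replacing $\zeta_j$ by $\zeta_{\pi(j)}$ does not change the law of $S$. Conditioning on $\zeta$ then leads to the {\it urn model}
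\begin{equation}\label{urn}
S=\sum_{j=1}^m a_{j,\pi(j)},\qquad S^*=\sum_{j=1}^m a_{j,U_j},
\end{equation}
with deterministic vectors $a_{j,u}$. We call $j$ a {\it position} and $u$ a {\it label}. The reduction remains valid if the set $A$ under study depends on $\zeta$ in a permutation invariant way. All events considered are assumed measurable.

For $d\ge1$ set
$$
\varphi(p)=p\sqrt{\log(ed/p)},\quad 0<p\le1,\qquad \varphi(0)=0.
$$
This function is increasing and concave, and $p\le\varphi(p)\le\sqrt{\log(ed)}$.

We use three standard inequalities for independent real random variables $Z_i$ with sum $Z$. If $0\le Z_i\le1$, then
\begin{equation}\label{chernoff}
\p(Z\le \E Z/2)\le e^{-\E Z/8}.
\end{equation}
If $\E Z_i=0$ and $|Z_i|\le c_i$, then (Hoeffding (1963))
\begin{equation}\label{hoeffding}
\p(Z\le-x)\le\exp\Big\{-\frac{x^2}{2\sum_ic_i^2}\Big\},\quad x>0.
\end{equation}
If $Z_i'$ is an independent copy of $Z_i$, then for every $\lambda>0$ (Esseen (1968))
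\begin{equation}\label{esseen}
\sup_x\p(x\le Z\le x+\lambda)\le C_0\Big(\sum_i\E\min\Big\{1,\frac{(Z_i-Z_i')^2}{\lambda^2}\Big\}\Big)^{-1/2}.
\end{equation}

A function on $\{-1,1\}^M$ is {\it unate} if it is monotone in each coordinate, the direction being allowed to depend on the coordinate. Let $\varepsilon$ be uniform on this cube, and let $\varepsilon^j$ be $\varepsilon$ with its $j$-th coordinate reversed. The following bound appears in the proof of Proposition 3 of Kane (2014). We include his argument because we need the dependence on $\E F$.

\begin{Lem}[Kane (2014)]\label{kane}
Let $F=\max_{k\le d}h_k$, where the functions $h_k:\{-1,1\}^M\to\{0,1\}$ are unate. Then
$$
\sum_{j=1}^M\p\big(F(\varepsilon)=0,\ F(\varepsilon^j)=1\big)\le\sqrt{2M}\,\varphi(\E F(\varepsilon)).
$$
\end{Lem}

{\it Proof.} Put $F_0=0$, $F_k=\max_{l\le k}h_l$, $G_k=F_k-F_{k-1}$ and $p_k=\E G_k(\varepsilon)$. Let $\sigma_{kj}\in\{-1,1\}$ be the direction in which $h_k$ increases in coordinate $j$. Consider an edge of the cube in direction $j$, with endpoints $x^\pm$ such that $x_j^\pm=\pm\sigma_{kj}$. Then
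$$
|F_k(x^+)-F_k(x^-)|-|F_{k-1}(x^+)-F_{k-1}(x^-)|\le G_k(x^+)-G_k(x^-).
$$
Indeed, both sides vanish if $h_k(x^+)=0$, and otherwise $F_k(x^+)=1\ge F_k(x^-)$. Averaging over edges and summing over $j$ and $k$ gives
$$
\sum_j\p(F(\varepsilon)\ne F(\varepsilon^j))\le2\sum_k\E\,G_k(\varepsilon)Z_k,\qquad Z_k=\sum_j\sigma_{kj}\varepsilon_j.
$$
Since $\E e^{\tau Z_k}\le e^{\tau^2M/2}$, Jensen's inequality on the event $\{G_k=1\}$ yields $\E G_kZ_k\le p_k\sqrt{2M\log(1/p_k)}$. By concavity of $\sqrt{\log x}$, we have $\sum_kp_k\sqrt{\log(1/p_k)}\le\varphi(\sum_kp_k)$. Finally, the sum in the lemma is half of the left-hand side of the last display. $\square$

\vskip 3mm
The next lemma is an analogue of \eqref{esseen} for the outer boundary of an orthant. Each coordinate has its own scale.

\begin{Lem}\label{layer}
Let $\eta_i$ be finitely many independent random vectors in $\R^d$, with independent copies $\eta_i'$. Put $T=\sum_i\eta_i$ and $p=\p(T\notin O)$. Let $\lambda\in[0,\infty)^d$ and $t>0$. Suppose that, for each $k$ with $\lambda_k>0$,
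$$
\sum_iw_{ik}\ge t,\qquad\mbox{where}\quad w_{ik}=\E\min\Big\{1,\frac{(\eta_{ik}-\eta_{ik}')^2}{\lambda_k^2}\Big\}.
$$
Then $\p(T\notin O,\ T\le\lambda)\le C_1\varphi(p)/\sqrt t$.
\end{Lem}

{\it Proof.} We may assume that $p>0$. Put $W=\max\{8,16C_0^2\}$, $M=\lfloor t/(4W)\rfloor$ and $L=\log(ed/p)\ge1$. If $M<128L$, then $t\le516WL$ and the trivial bound $p$ suffices. So let $M\ge128L$.

Assign each index $i$ to one of $M$ groups, uniformly and independently. Let $B_j$ and $B_j'$ be the sums of the $\eta_i$ and of the $\eta_i'$ over group $j$, and put $D_j=B_j'-B_j$.

Fix $k$ with $\lambda_k>0$. The weight of a group is the sum of the $w_{ik}$ over it. The total weight of any fixed $\lceil M/2\rceil$ groups has mean at least $t/2$. By \eqref{chernoff}, it is at most $t/4$ with probability at most $e^{-t/16}\le e^{-2M}$. There are at most $2^M$ choices of these groups, and $MW\le t/4$. Hence, except with probability $e^{-M}$, at least $M/2$ groups have weight at least $W$.

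Given the grouping, \eqref{esseen} shows that $\p(|D_{jk}|\le\lambda_k)\le1/2$ for each such group. By symmetry, $\p(D_{jk}>\lambda_k)\ge1/4$. The $D_j$ are conditionally independent, so \eqref{chernoff} applies again. Taking a union over $k$, we find an event of probability at most $2de^{-M/64}$ outside which
\begin{equation}\label{many}
\sharp\{j:\ D_{jk}>\lambda_k\}\ge M/16\quad\mbox{for every $k$ with }\lambda_k>0.
\end{equation}

Suppose that $T\notin O$ and $T\le\lambda$. Then $0<T_k\le\lambda_k$ for some $k$. If \eqref{many} holds, then $T+D_j\not\le\lambda$ for at least $M/16$ indices $j$. Therefore
\begin{equation}\label{count}
\p(T\notin O,\ T\le\lambda)\le2de^{-M/64}+\frac{16}M\sum_{j=1}^M\p(T\le\lambda,\ T+D_j\not\le\lambda).
\end{equation}

Interchanging $B_j$ and $B_j'$ according to independent signs $\varepsilon_j$ does not change the joint law. After this interchange, $T$ and $T+D_j$ become $T(\varepsilon)$ and $T(\varepsilon^j)$, where
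$$
T(\varepsilon)=\frac12\sum_j\big(B_j+B_j'+\varepsilon_j(B_j-B_j')\big).
$$
Given all $B_j,B_j'$, the functions $\ind\{T_k(\varepsilon)>\lambda_k\}$ are unate. By Lemma \ref{kane} and Jensen's inequality, the sum in \eqref{count} is at most $\sqrt{2M}\varphi(\p(T\not\le\lambda))\le\sqrt{2M}\varphi(p)$.

Since $M\ge128L$, we also have $2de^{-M/64}\le pe^{-M/128}\le8p/\sqrt M$. It remains to note that $M\ge t/(8W)$. $\square$

\vskip 8mm
\noindent 3. EXAMPLES

In all three examples $w\to\infty$ is an integer,
$$
m=w^2,\qquad q=w^3,\qquad\alpha=1/w,
$$
and $\zeta$ is a uniform random ordering of $[q]$.

Let $V$ be the number of distinct labels among $U_1,\ldots,U_m$, and let $V_1$ be the number of labels drawn exactly once. The number of coinciding pairs of draws has mean $w/2+o(1)$ and variance at most $w/2$. The number of coinciding triples has bounded mean. Hence $V=m-w/2+O_\p(\sqrt w)$ and $V_1=m-w+O_\p(\sqrt w)$. It follows that, in probability,
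\begin{equation}\label{ratios}
\binom Vw\Big/\binom mw\to e^{-1/2},\qquad \binom {V_1}w\Big/\binom mw\to e^{-1}.
\end{equation}
The random families in Examples 2 and 3 are modelled on the random monotone functions of Talagrand (1996).

\vskip 3mm
{\bf Example 1} (there is no two-sided bound). Let $f_j(u)=e_u$, the $u$-th basis vector of $\R^q$, and let $A=\{x:\ x_u\le1\mbox{ for all }u\}$. This polyhedron has $\alpha^{-3}$ faces. Here $\p(S\in A)=1$, whereas $\p(S^*\in A)=\p(V=m)\to0$.

\vskip 3mm
{\bf Example 2} (the admissible number of faces). Let $f_j(u)=e_{j,u}$, a basis vector of $\R^{m\times q}$. Form a family $\mathcal T$ by including each $w$-subset of $[q]$ independently with probability $\vartheta=1/\binom mw$. Define $A$ by the inequalities
$$
x_{j_1,u_1}+\cdots+x_{j_w,u_w}\le w-1,
$$
where $\{u_1,\ldots,u_w\}\in\mathcal T$ and $j_1,\ldots,j_w$ are distinct positions. There are at most $(mq)^w=w^{5w}$ of them.

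A sum lies in $A$ exactly when its set of labels contains no member of $\mathcal T$. Averaged over $\mathcal T$, the probabilities $\p(S\in A)$ and $\p(S^*\in A)$ equal $(1-\vartheta)^{\binom mw}$ and $\E(1-\vartheta)^{\binom Vw}$. By \eqref{ratios}, these tend to $e^{-1}<0.368$ and $\exp(-e^{-1/2})>0.545$. Thus, for all large $w$, some family gives a polyhedron with
$$
\log d\le5\alpha^{-1}\log(1/\alpha),\qquad \p(S\in A)\le\p(S^*\in A)-1/6.
$$

\vskip 3mm
{\bf Example 3} (homogeneous sums). Let $f_j(u)=e_u$ again, and form $\mathcal T$ with probability $\vartheta/5$ in place of $\vartheta$. Consider each $m$-set $B\subset[q]$ that contains at most one member of $\mathcal T$. Denote this member by $T_B$, with $T_B=\emptyset$ if there is none. Define $A$ by the inequalities
$$
\sum_{u\in T_B}x_u+(w+1)\sum_{u\notin B}x_u\ge w+1.
$$
There are at most $\binom qm\le(ew)^{w^2}$ of them.

The indicator vector of $B$ violates the inequality indexed by $B$. So $S\in A$ requires two members of $\mathcal T$ inside the sample. The average probability of this is at most $\frac12(1/5)^2=0.02$.

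Now suppose that the labels $U_j$ cover some $T\in\mathcal T$ and that a label of $T$ is repeated. Then $S^*$ satisfies the inequality indexed by any $B$. Indeed, either some $U_j$ lies outside $B$, or else $T=T_B$ and the first sum is at least $w+1$. There are $\binom Vw-\binom{V_1}w$ candidates for $T$. By \eqref{ratios}, the average probability of this situation tends to $1-\exp\{-(e^{-1/2}-e^{-1})/5\}>0.046$. Thus, for all large $w$, there is a polyhedron with
$$
\log d\le\alpha^{-2}\log(e/\alpha),\qquad \p(S\in A)\le\p(S^*\in A)-1/40.
$$
In particular, the inequality $\p(S\notin A)\le(1+o(1))\p(S^*\notin A)$ does not hold uniformly over convex sets as $\alpha\to0$, even for homogeneous sums.

\vskip 8mm
\noindent 4. COMPARISON THEOREMS

\begin{Th}\label{main}
Let $S$ and $S^*$ be the sums \eqref{sums}, with arbitrary $f_1,\ldots,f_m$. Let $A$ be a polyhedron with $d$ faces, and put $p=\p(S\notin A)$. Then
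\begin{equation}\label{relative}
p\le\p(S^*\notin A)+C\sqrt\alpha\,\varphi(p).
\end{equation}
In particular,
\begin{equation}\label{absolute}
\p(S\in A)\ge\p(S^*\in A)-C\sqrt{\alpha\log(ed)}.
\end{equation}
\end{Th}

Write $p^*=\p(S^*\notin A)$. By \eqref{relative}, $p\le(1+o(1))p^*$ whenever $\alpha\log(ed/p^*)\to0$. Example 2 shows that the condition $\alpha\log(ed)\to0$ in \eqref{absolute} cannot be weakened by more than a factor of order $\log(1/\alpha)$.

\vskip 3mm
{\it Proof.} Since $\varphi$ is concave, it suffices to treat the urn model \eqref{urn}. We may assume that $\alpha\le1/2$, as otherwise \eqref{relative} is trivial. The sums take finitely many values, so open half-spaces can be replaced by closed ones. If $A=\{x:\ \ell_k(x)\le c_k,\ k\le d\}$ with linear $\ell_k$, replace $a_{j,u}$ by the vector with coordinates $a_{j,u,k}=\ell_k(a_{j,u})-c_k/m$. We may therefore take $A=O$.

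\vskip 2mm
{\it Step 1. The coupling.} List the multiplicities $\nu_1\ge\cdots\ge\nu_h\ge2$ of the repeated labels among $U_1,\ldots,U_m$, and put
$$
\theta=\frac1m\sum_{b=1}^h\nu_b^5.
$$
The number $Z$ of other draws equal to $U_1$ is binomial with parameters $m-1$ and $1/q$. Hence
$$
\E\theta=\E(1+Z)^4\ind\{Z\ge1\}\le16\,\E Z^4\le240\alpha.
$$
Fix the multiplicities. We shall construct a uniform injection $\pi$ and a map $U$ with the corresponding conditional law such that
\begin{equation}\label{goal}
\p(S\notin O,\ S^*\in O)\le C\varphi(p)\sqrt\theta.
\end{equation}
Averaging over the multiplicities then proves \eqref{relative}. If $\theta=0$, take $U=\pi$. If $\theta>1$, any coupling will do. So let $0<\theta\le1$.

For each $b\le h$ create $\lfloor\nu_b^4/\theta\rfloor$ {\it slots} of class $b$. For a slot $i$ of class $b$, write $s_i=\nu_b$ for its size and $g_i=\lfloor\nu_b^4/\theta\rfloor$ for the number of slots in its class. Then
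\begin{equation}\label{slots}
s_i\ge2,\qquad\sum_is_i\le m,\qquad\frac1{g_i}\le\frac{2\theta}{s_i^4}.
\end{equation}
Choose uniformly at random disjoint sets $J_i$ of $s_i$ positions and disjoint sets $L_i$ of $s_i+1$ labels. Also choose a uniform injection of the remaining positions into the remaining labels. This is possible because at most $3m/2\le q$ labels are needed. Denote all these choices by $\mathcal G$.

Given $\mathcal G$, complete $\pi$ by independent uniform injections $J_i\to L_i$. Next, independently of these and independently for each class $b$, choose a uniform slot $i_b$ of this class and a uniform label $v_b\in L_{i_b}$. Put $U_j=v_b$ for $j\in J_{i_b}$, and $U_j=\pi(j)$ at all other positions.

The construction is invariant under permutations of the labels and of the positions. Hence $\pi$ is a uniform injection, and $U$ is uniform among the maps with the prescribed multiplicities, as required.

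Let $\p'$ and $\E'$ refer to the conditional law given $\mathcal G$, and put $p'=\p'(S\notin O)$. By concavity of $\varphi$, it suffices to prove \eqref{goal} for $\p'$ and $p'$. This is trivial unless
\begin{equation}\label{small}
p'>0\quad\mbox{and}\quad\theta\log(ed/p')\le1/8,
\end{equation}
which we assume from now on.

\vskip 2mm
{\it Step 2. Small violations are unlikely.} Under $\p'$, the vector $S$ is a constant plus the sum of the independent vectors $\eta_i=\sum_{j\in J_i}a_{j,\pi(j)}$. Put
$$
\rho_{ik}=\max_{j\in J_i}\ \max_{u,v\in L_i}|a_{j,u,k}-a_{j,v,k}|,\qquad
\Psi_k(y)=\sum_i\frac1{s_i^2}\min\Big\{1,\frac{\rho_{ik}^2}{y^2}\Big\},\quad y>0.
$$
Suppose that $\rho_{ik}>0$ is attained at $j,u,v$. An injection $J_i\to L_i$ sends $j$ to $u$ and omits $v$ with probability $1/(s_i(s_i+1))$. Replacing $u$ by $v$ maps these injections bijectively onto those that send $j$ to $v$ and omit $u$, and it changes $\eta_{ik}$ by $\pm\rho_{ik}$. So, for every real $c$,
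$$
\p'(|\eta_{ik}-c|\ge\rho_{ik}/2)\ge\frac1{s_i(s_i+1)}\ge\frac2{3s_i^2}.
$$
For independent copies $\eta_i'$, it follows that
\begin{equation}\label{spread}
\sum_i\E'\min\Big\{1,\frac{(\eta_{ik}-\eta_{ik}')^2}{y^2}\Big\}\ge\frac{\Psi_k(y)}6.
\end{equation}

For $l=0,1,\ldots$ define
$$
t_l=\frac{2^{-l}}\theta,\qquad\lambda_k^{(l)}=\sup\{y>0:\ \Psi_k(y)>t_l\},\qquad O_l=\{x:\ x\le\lambda^{(l)}\},
$$
where $\sup\emptyset=0$. Then $O\subset O_0\subset O_1\subset\cdots$. Each $\Psi_k$ is continuous and decreases to zero, so $\Psi_k(\lambda_k^{(l)})=t_l$ whenever $\lambda_k^{(l)}>0$. Lemma \ref{layer} and \eqref{spread} give
\begin{equation}\label{layers}
\p'(S\in O_l\setminus O)\le C_1\varphi(p')\sqrt{6\cdot2^l\theta}.
\end{equation}

\vskip 2mm
{\it Step 3. Large violations survive the repetitions.} Fix $k$ and $l$, and write $\lambda=\lambda_k^{(l)}$. Call slot $i$ {\it large} if $\rho_{ik}>\lambda$, and {\it small} otherwise. With the convention $0/0=0$, which covers the case $\lambda=0$, we have
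\begin{equation}\label{budget}
\sum_{i\ {\rm large}}\frac1{s_i^2}+\sum_{i\ {\rm small}}\frac{\rho_{ik}^2}{s_i^2\lambda^2}\le t_l.
\end{equation}
Let
$$
\Delta=\sum_{b:\ i_b\ {\rm small}}\Big(\sum_{j\in J_{i_b}}a_{j,v_b,k}-\eta_{i_b,k}\Big).
$$
Then $S_k^*=S_k+\Delta$ unless a large slot has been chosen.

Each $\pi(j)$, $j\in J_i$, is uniform on $L_i$. So the mean of $\sum_{j\in J_i}a_{j,v,k}$ over $v\in L_i$ equals $\E'\eta_{ik}$. Given $\pi$, the contributions of different classes to $\Delta$ are independent, and slot $i$, if chosen, contributes at most $s_i\rho_{ik}$ in absolute value. Using \eqref{slots}, we obtain
$$
R_{kl}:=\E'(\Delta\,|\,\pi)=\sum_{i\ {\rm small}}\frac{\E'\eta_{ik}-\eta_{ik}}{g_i},\qquad
{\sf var}'(\Delta\,|\,\pi)\le2\theta\sum_{i\ {\rm small}}\frac{\rho_{ik}^2}{s_i^2}.
$$

If $\lambda=0$, then $\Delta=R_{kl}=0$. Otherwise $R_{kl}$ is a sum of independent centered terms bounded by $s_i\rho_{ik}/g_i\le\theta\rho_{ik}/(2s_i)$. By \eqref{budget}, the squares of these bounds sum to at most $\theta^2\lambda^2t_l/4$. Inequality \eqref{hoeffding} now gives
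$$
\p'(R_{kl}<-\lambda/2)\le\exp\{-2^l/(2\theta)\}.
$$
Let $\mathcal E$ be the event that $R_{kl}<-\lambda_k^{(l)}/2$ for some $k$ and $l$. It is determined by $\pi$. By \eqref{small},
\begin{equation}\label{drift}
\p'(\mathcal E)\le2d\,e^{-1/(2\theta)}\le p'e^{-1/(4\theta)}\le p'\sqrt{2\theta}.
\end{equation}

Take $\pi$ outside $\mathcal E$ with $S\notin O_l$, and choose $k$ with $S_k>\lambda=\lambda_k^{(l)}$. If $S^*_k\le0$, then either a large slot has been chosen or $\Delta-R_{kl}<-\lambda/2$. By Chebyshev's inequality, \eqref{slots} and \eqref{budget},
\begin{equation}\label{survive}
\p'(S^*\in O\,|\,\pi)\le\sum_{i\ {\rm large}}\frac{2\theta}{s_i^4}+8\theta\sum_{i\ {\rm small}}\frac{\rho_{ik}^2}{s_i^2\lambda^2}\le8\theta t_l=8\cdot2^{-l}.
\end{equation}

\vskip 2mm
{\it Step 4. Summation.} If $\pi$ is outside $\mathcal E$ and $S$ belongs to no $O_l$, then the left-hand side of \eqref{survive} is zero. Hence
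$$
\p'(S\notin O,\ S^*\in O)\le\p'(\mathcal E)+\p'(S\in O_0\setminus O)+\sum_{l\ge0}8\cdot2^{-l}\,\p'(S\in O_{l+1}\setminus O_l).
$$
By \eqref{layers} and \eqref{drift}, the right-hand side is at most $C\varphi(p')\sqrt\theta$. This proves \eqref{goal} and the theorem. $\square$

\vskip 3mm
For homogeneous sums the number of faces can be removed altogether, at the cost of a constant factor. By Example 3, some such cost is unavoidable.

\begin{Th}\label{convex}
Let the sums \eqref{sums} be homogeneous. Then, for all $1\le m\le q$ and every convex set $A\subset\R^D$,
$$
\p(S\notin A)\le32\,\p(S^*\notin A).
$$
If $m\le q/2$, the constant $32$ may be replaced by $16$.
\end{Th}

{\it Proof.} We work in the urn model with $a_{j,u}=a_u$. Replace $A$ by the convex hull of those possible values of $S$ and $S^*$ that it contains. Then $A$ is compact, and we may assume that it is nonempty.

Let $\Pi$ have the law of the partition of $[m]$ into blocks on which $U$ is constant, and take $\Pi$ independent of $\pi$. In each block $b$ choose a uniform position $j_b$, independently, and put $U_j=\pi(j_b)$ for $j\in b$. The blocks receive distinct uniform labels, so $U$ has the right law.

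Condition on the set $\pi([m])$, which determines $S$, and suppose that $S\notin A$. Choose a linear functional $\ell$ with $\ell(x)<\ell(S)$ for all $x\in A$, and put $y_j=\ell(a_{\pi(j)})$. Then $S^*\notin A$ whenever
$$
\Delta:=\ell(S^*-S)=\sum_{b\in\Pi}\Delta_b\ge0,\qquad\mbox{where}\quad\Delta_b=|b|\,y_{j_b}-\sum_{j\in b}y_j.
$$
We show that this has conditional probability at least $1/16$ when $m\le q/2$.

Given $\Pi$ and $\pi$, the $\Delta_b$ are independent and centered, with variances
$$
\sigma_b^2=\sum_{i,j\in b,\ i<j}(y_i-y_j)^2.
$$
Each value of $\Delta_b$ has probability at least $1/|b|$, so its fourth moment is at most $|b|\sigma_b^4$. Put $\sigma^2=\sum_b\sigma_b^2$. The fourth moment of $\Delta$ is then at most $\kappa\sigma^4$, where
$$
\kappa=3+\sum_{|b|\ge4}(|b|-3)\frac{\sigma_b^2}{\sigma^2}\qquad(0/0=0).
$$
For a centered variable $Z\not\equiv0$, the Cauchy--Schwarz and H\"older inequalities give
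$$
\p(Z>0)\ge\frac{(\E|Z|)^2}{4\E Z^2}\ge\frac{(\E Z^2)^2}{4\E Z^4}.
$$
Thus $\p(\Delta\ge0\,|\,\Pi,\pi)\ge1/(4\kappa)$, and this also holds if $\sigma=0$. By Jensen's inequality, it remains to show that $\kappa$ has conditional mean at most $4$.

Let $N_s$ be the number of blocks of size $s$, and let $N_0=q-\sum_{s\ge1}N_s$. Take a pair $\{i,j\}$ inside a block of size $s\ge4$. Together with the blocks of size two, it forms $N_2+1$ disjoint pairs. Given $\Pi$ and $\pi([m])$, the squared differences of $y$ on these pairs are exchangeable, and their sum is at most $\sigma^2$. So $(y_i-y_j)^2/\sigma^2$ has conditional mean at most $1/(N_2+1)$. Consequently,
\begin{equation}\label{kappa}
\E(\kappa\,|\,\pi([m]))\le3+\sum_{s\ge4}(s-3)\binom s2\E\frac{N_s}{N_2+1}.
\end{equation}

The probability of a given vector ${\bf N}=(N_0,N_1,\ldots)$ is
$$
Q({\bf N})=\frac{q!\,m!}{q^m\prod_{s\ge0}N_s!\,(s!)^{N_s}}.
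$$
If $N_s\ge1$, split one block of size $s$ into a pair and $s-2$ singletons, and call the new vector ${\bf N}'$. The map ${\bf N}\mapsto{\bf N}'$ is injective, and
$$
Q({\bf N})\frac{N_s}{N_2+1}=Q({\bf N}')\,\frac2{s!}\prod_{i=1}^{s-2}\frac{N_1+i}{N_0'+i}\le\frac2{s!}\,Q({\bf N}'),
$$
because $N_1+i\le N_1'\le m\le q-m\le N_0'$. Hence $\E[N_s/(N_2+1)]\le2/s!$. The right-hand side of \eqref{kappa} is therefore at most
$$
3+\sum_{s\ge4}\frac{s-3}{(s-2)!}=4.
$$
This proves the theorem for $m\le q/2$.

For general $m$, form an urn with two copies of each label, and let $S^\circ$ be the sum of $m$ draws from it without replacement. Couple $S^\circ$ to $S$ in the same way as above, taking $A$ to be the convex hull of the possible values of all three sums that lie in the original set. All blocks now have size at most two, so $\Delta$ is symmetric and $\p(S\notin A)\le2\,\p(S^\circ\notin A)$. The case already proved applies to the doubled urn and gives $\p(S^\circ\notin A)\le16\,\p(S^*\notin A)$. $\square$

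\vskip 3mm
We now return to significant factors. Let $(X^j,Y^j)$, $j\le N=Kq$, be exchangeable observations, divided into $K$ consecutive folds of size $q$. For each collection $\beta$ of $r$ among $n$ factors, let $\widehat f_k^\beta$ be a predictor built from the data outside fold $k$. Let $\widehat\psi_k$ be an estimate of the penalty function, built from fold $k$ or from its complement. We assume only that these procedures do not depend on the order of their data. For $j\le q$ put
$$
\zeta_j(\beta)=\frac1K\sum_{k=1}^K\widehat\psi_k\big(Y^{j+(k-1)q}\big)\,\big|Y^{j+(k-1)q}-\widehat f_k^\beta\big(X^{j+(k-1)q}\big)\big|,
$$
$$
\widehat L_m(\beta)=\frac1m\sum_{j=1}^m\zeta_j(\beta),\qquad\widehat L^*_m(\beta)=\frac1m\sum_{j=1}^m\zeta_{U_j}(\beta).
$$
Here $\widehat L_q$ is the $K$-fold estimate of the prediction error. Up to normalization, $\widehat L_m$ is the shortened estimate in Theorem 2 of Bulinski and Rakitko (2014).

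\begin{Cor}
Put $\delta=C\sqrt{(m/q)\,r\log(en)}$.

{\rm(a)} Fix a collection $\beta_0$. Let $\epsilon$ and $\epsilon^*$ be the probabilities that $\beta_0$ is not the unique minimizer of $\widehat L_m$ and of $\widehat L_m^*$, respectively. Then
$$
\epsilon\le\min\{32\epsilon^*,\ \epsilon^*+\delta\}.
$$

{\rm(b)} Let $0<\gamma<1$, and let $c^*$ be the conditional $(1-\gamma)$-quantile of $\max_\beta|\widehat L_m^*(\beta)-\widehat L_q(\beta)|$ given $\zeta$. Then
$$
\p\Big(\max_\beta|\widehat L_m(\beta)-\widehat L_q(\beta)|>c^*\Big)\le\min\{32\gamma,\ \gamma+\delta\}.
$$
\end{Cor}

{\it Proof.} Applying one permutation inside all folds permutes the vectors $\zeta_j=(\zeta_j(\beta))_\beta$, so they are exchangeable. Success in (a) or in (b) means that their sum lies in a polyhedron with at most $2n^r$ faces. In (b) this polyhedron depends on $\zeta$ in a permutation invariant way. Apply Theorems \ref{main} and \ref{convex}. $\square$

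\vskip 3mm
Part (b) concerns the same difference $\widehat L_m-\widehat L_q$ as Lemma 2 of Bulinski and Rakitko (2014). It holds for all collections simultaneously, at every sample size, and without stability or regularization of the algorithm.

The next corollary concerns the $m$ out of $q$ bootstrap; see Bickel et al. (1997) for background. It shows that, when $\alpha\log(ed)\to0$, this bootstrap does not overstate the probability of a polyhedron. An example is the probability of selecting a given predictor on an independent validation sample of size $m$.

\begin{Cor}
Let $\zeta_1,\ldots,\zeta_q$ be i.i.d. with an arbitrary law. Let the sums be homogeneous, and let $A$ be a fixed polyhedron with $d$ faces. Then
$$
\E\big(\p(S^*\in A\,|\,\zeta)-\p(S\in A)\big)_+\le C\sqrt{\alpha\log(ed)}.
$$
\end{Cor}

{\it Proof.} Let $H$ be the proportion of $m$-subsets of the sample whose sum lies in $A$. Theorem \ref{main} in the urn model gives $\p(S^*\in A\,|\,\zeta)\le H+C\sqrt{\alpha\log(ed)}$. The $U$-statistic $H$ has mean $\p(S\in A)$ and variance at most $\alpha/4$ (Hoeffding (1948)). $\square$

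\vskip 3mm
Finally, consider independent random vectors $\xi_1,\ldots,\xi_q$ with $\p(\xi_u\ne0)\le\varrho\le1$. Let $G$ be the law of their sum. Let $\widetilde G$ be the accompanying compound Poisson law, in which each $\xi_u$ is replaced by the sum of a Poisson$(1)$ number of its independent copies. G\"otze and Zaitsev (2021) state the bound $|G(A)-\widetilde G(A)|\le c(d)\varrho$ for polyhedra with $d$ faces. In one direction we obtain logarithmic dependence on $d$, with a smaller power of $\varrho$.

\begin{Cor}
For every polyhedron $A$ with $d$ faces, $G(A)\ge\widetilde G(A)-C\sqrt{\varrho\log(ed)}$.
\end{Cor}

{\it Proof.} Write the law of $\xi_u$ as $(1-\varrho)\delta_0+\varrho F_u$, and take independent $a_{j,u}$ with laws $F_u$. Then $G$ is the law of $S$ in \eqref{urn} when $m$ is an independent binomial$(q,\varrho)$ variable. Likewise, $\widetilde G$ is the law of $S^*$ when $m$ is Poisson$(q\varrho)$. These two laws of $m$ are within $\varrho$ in total variation (Barbour and Hall (1984)). Apply \eqref{absolute} given a binomial $m$ and the array, and use $\E\sqrt{m/q}\le\sqrt\varrho$. $\square$

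\begin{Rem}
Homogeneity is essential in Theorem \ref{convex}. With the functions $f_j$ of Example 2, every value of $S^*$ is a vertex of the unit cube. If $A$ is the convex hull of the values with a repeated label, then $\p(S\notin A)=1$ and $\p(S^*\notin A)\to0$.
\end{Rem}

\begin{Rem}
We do not claim that the power $1/2$ in \eqref{absolute} is optimal. For homogeneous sums the critical number of faces also remains open. Theorem \ref{main} and Example 3 place its logarithm between the orders $\alpha^{-1}$ and $\alpha^{-2}\log(1/\alpha)$.
\end{Rem}

\vskip 8mm
\noindent BIBLIOGRAPHY
\vskip 2mm
{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aronow, P.M., Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Barbour, A.D., Hall, P. (1984). On the rate of Poisson convergence. {\it Math. Proc. Cambridge Philos. Soc.} {\bf 95}, 473--480.

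Bickel, P.J., G\"otze, F., van Zwet, W.R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. {\it Statist. Sinica} {\bf 7}, 1--31.

Bobkov, S.G. (2005). Generalized symmetric polynomials and an approximate de Finetti representation. {\it J. Theoret. Probab.} {\bf 18}, 399--412.

Bulinski, A.V., Rakitko, A.S. (2014). Simulation and analytical approach to the identification of significant factors. arXiv:1406.1138.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

de la Pe\~na, V.H., Montgomery-Smith, S.J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. {\it Ann. Probab.} {\bf 23}, 806--816.

Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. {\it Ann. Probab.} {\bf 8}, 745--764.

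Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. {\it Z. Wahrsch. Verw. Gebiete} {\bf 9}, 290--308.

G\"otze, F., Zaitsev, A.Yu. (2021). Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.

Han, Y., Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

Kane, D.M. (2014). The average sensitivity of an intersection of half spaces. {\it Proc. 46th ACM Symposium on Theory of Computing}. arXiv:1309.2987.

Luh, K., Pippenger, N. (2014). Large-deviation bounds for sampling without replacement. {\it Amer. Math. Monthly} {\bf 121}, 449--454.

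O'Donnell, R., Servedio, R.A., Tan, L.-Y. (2022). Fooling polytopes. {\it J. ACM} {\bf 69}(2).

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Ritchie, M.D., Hahn, L.W., Roodi, N., Bailey, L.R., Dupont, W.D., Parl, F.F., Moore, J.H. (2001). Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer. {\it Am. J. Hum. Genet.} {\bf 69}, 138--147.

Talagrand, M. (1996). How much are increasing sets positively correlated? {\it Combinatorica} {\bf 16}, 243--258.

Zaitsev, A.Yu. (1989). Multivariate version of the second Kolmogorov's uniform limit theorem. {\it Theory Probab. Appl.} {\bf 34}, 108--128.
}

\end{document}
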